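# Families of redundant objectives in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of objectives is weakly redundant, redundant, or properly redundant if its removal preserves the weakly efficient, efficient, or properly efficient solutions. We ask which set families occur as the collection of all such sets. For continuous objectives on compact feasible sets, we answer this for each of the three concepts. The families of redundant sets are characterized by a condition modeled on Radon partitions. It implies that objectives which can be removed one at a time can be removed in any order. For proper redundancy there is a dichotomy: every family with a certain two-coloring occurs, and any other family occurs exactly if it satisfies a weakened Radon condition. For linear problems over polytopes, the question contains the realizability problem for face lattices. Finally, for linear problems over polytopes with nonzero objectives and $n\le4$ variables, every redundant set is reached by removing at most $n$ objectives per step. With five variables no bound exists.

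**Keywords:** multiobjective optimization, redundant objectives, proper efficiency, closure systems, face lattices

**Mathematics subject classifications (MSC 2020):** 90C29, 06A15, 52B05

## 1 Introduction

A multiobjective optimization problem can often be simplified by deleting objectives that have no influence on its solutions. Deletions interact, however. Two objectives may be removable separately but not together, or together but not separately. The object that governs any reduction procedure is therefore the family of all removable index sets.

The study of redundant objectives began with linear problems [7]. Later work treats nonlinear problems [6, 16] as well as weak and proper efficiency [11]. Other approaches preserve the whole dominance relation [4], change the ordering cone [10], or design new linear objectives with the same efficient set [9].

Our starting point is the paper of Eichfelder, Gerlach and Kugelmann [5]. They show that no two of weak redundancy, redundancy and proper redundancy are related by an implication. They prove that weak redundancy passes to subsets. They also give a linear problem in which a redundant set of three objectives cannot be reached by single removals. This leaves open whether redundant and properly redundant sets obey any combinatorial law, and how many objectives may have to be removed at once.

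For finite feasible sets, the efficient sets of all subproblems are studied in database theory under the name skycube [12, 13]. In particular, closure operators are used in [13] to compress this data. We regard the closure of redundant sets under intersection (Corollary 3.4 (i)) as part of that circle of ideas. This property does not characterize the possible families. Our question is analogous to the one Armstrong answered for functional dependencies [1], and our condition resembles in form the description of hypergraph Horn functions in [2]. To the best of our knowledge, the families of redundant or properly redundant sets have not been characterized before.

For continuous objectives on compact sets we prove the following.

- The families of redundant sets are exactly the *Radon families* (Theorem 3.3).
- The families of properly redundant sets are exactly the families that are *two-colorable* or *semi-Radon* (Theorem 4.5).
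- If two fixed objectives belong to no removable set of any type, the three families can be prescribed independently, subject only to their individual characterizations (Theorem 5.1).

For linear problems over polytopes we characterize the families in two cases: those that are not two-colorable, and those that avoid two objectives (Theorems 6.1 and 6.4). We also determine the necessary step size for every number of variables (Theorem 6.5).

Section 2 contains the definitions. Sections 3 and 4 treat redundancy and proper redundancy, and Section 5 the relations between the concepts. Section 6 is devoted to linear problems, and Section 7 lists what remains open.

## 2 Notation and basic concepts

Let $m\ge2$ and $[m]:=\{1,\dots,m\}$. Vectors are compared componentwise. We write $\mathbf 1_T\in\mathbb R^m$ for the indicator vector of $T\subseteq[m]$ and $\mathbf 1:=\mathbf 1_{[m]}$. For $K\subsetneq[m]$, the subscript $-K$ deletes the components in $K$. We say that $y$ *$K$-dominates* $y'$ if $y_{-K}\le y'_{-K}$ and $y_{-K}\ne y'_{-K}$. For $K=\emptyset$ we omit the prefix.

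We minimize $f\colon\mathbb R^n\to\mathbb R^m$ over a nonempty set $X\subseteq\mathbb R^n$. The problem is *compact* if $X$ is compact and $f$ is continuous. It is *linear* if $X$ is a polytope and $f$ is linear. The sets of weakly efficient, efficient and (Geoffrion) properly efficient solutions are $\mathcal E_{\rm w}(f,X)$, $\mathcal E(f,X)$ and $\mathcal E_{\rm p}(f,X)$. We abbreviate the last two by $\mathcal E$ and $\mathcal E_{\rm p}$.

By minimizing the sum of the objectives over a sublevel set, one sees that compact problems have the *domination property*:

$$\text{for every }x\in X\text{ there is }\bar x\in\mathcal E\text{ with }f(\bar x)\le f(x).\tag{1}$$

For $d\in\mathbb R^m$ let $\beta_K(d):=\max(\{0\}\cup\{d_i\mid i\notin K\})$ and $\alpha_K(d):=\beta_K(-d)$. Then $\bar x\in\mathcal E_{\rm p}(f_{-K},X)$ means that there is $M>0$ with

$$\alpha_K(f(x)-f(\bar x))\le M\,\beta_K(f(x)-f(\bar x))\quad\text{for all }x\in X.\tag{2}$$

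Under (1), it suffices to test (2) for $x\in\mathcal E$.

**Definition 2.1.** Following [5], we call $K\subsetneq[m]$ *redundant* if $\mathcal E(f_{-K},X)=\mathcal E(f,X)$. We define *weakly* and *properly redundant* sets likewise with $\mathcal E_{\rm w}$ and $\mathcal E_{\rm p}$. The collections of these sets, including the empty set, are denoted by $\mathcal R$, $\mathcal R_{\rm w}$ and $\mathcal R_{\rm p}$.

These collections depend only on $f(X)$. In constructions we therefore specify a set $Y\subseteq\mathbb R^m$ and take $f=\mathrm{id}$. Solutions for $\mathrm{id}_{-K}$ are then called (weakly, properly) *$K$-efficient*.

A *family* is a collection $\mathcal F$ of proper subsets of $[m]$ with $\emptyset\in\mathcal F$. The collection of all subsets of its members is $\mathcal F^\downarrow$. A *pair* $(P,Q)$ always consists of disjoint subsets of $[m]$. A set $K$ *respects* the pair if
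$$P\subseteq K\iff Q\subseteq K.$$
The *sign pair* of $d\in\mathbb R^m$ is $\sigma(d):=(\{i\mid d_i<0\},\{i\mid d_i>0\})$. Thus

$$K\text{ respects }\sigma(y-y')\iff\text{neither of }y,y'\ K\text{-dominates the other}.\tag{3}$$

**Definition 2.2.** A *Radon pair* of a family $\mathcal F$ is a pair respected by all members of $\mathcal F$. The family is

(i) a *Radon family* if every $L\in\mathcal F^\downarrow$ that respects all Radon pairs belongs to $\mathcal F$;

(ii) *semi-Radon* if for every $L\in\mathcal F^\downarrow\setminus\mathcal F$ there are a Radon pair $(P,Q)$ and $i\in P\setminus L$ such that every member of $\mathcal F$ containing $Q\cap L$ contains $i$;

(iii) *two-colorable* if there is a partition $[m]=P\cup Q$ with $P,Q\notin\mathcal F^\downarrow$.

The name refers to Radon partitions. If the convex hulls of two subsets of a polytope share a relative interior point, then a face contains one subset exactly if it contains the other.

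Radon families are semi-Radon, since one can choose $Q\subseteq L$ in (ii). Condition (iii) says that every retained set $[m]\setminus K$, $K\in\mathcal F$, contains both colors. Such a coloring is a Radon pair.

The next lemma uses the composition of sign vectors known from oriented matroids [3].

**Lemma 2.3.** *Every family $\mathcal F$ has a Radon pair $(P^*,Q^*)$ such that $U:=P^*\cup Q^*$ contains both sides of every Radon pair. If $\mathcal F$ is not two-colorable, then $U\in\mathcal F^\downarrow$.*

*Proof.* Let $(P,Q)$ and $(P',Q')$ be Radon pairs. The sets $P\cup(P'\setminus Q)$ and $Q\cup(Q'\setminus P)$ partition $P\cup Q\cup P'\cup Q'$. A member of $\mathcal F$ containing the first set contains $P$, hence $Q$, hence $P'$, hence $Q'$. By symmetry, the two sets form a Radon pair. So a Radon pair with largest union has the first property.

If $P^*,Q^*\notin\mathcal F^\downarrow$, then $(P^*,[m]\setminus P^*)$ is a two-coloring. Otherwise some member of $\mathcal F$ contains one side and hence both. ∎

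## 3 Families of redundant sets

We begin with weak redundancy, where the property found in [5] is the only restriction.

**Lemma 3.1.** *A family $\mathcal F$ equals $\mathcal R_{\rm w}$ for some compact problem if and only if $\mathcal F=\mathcal F^\downarrow$.*

*Proof.* For $L\subseteq K$ we have $\mathcal E_{\rm w}(f_{-K},X)\subseteq\mathcal E_{\rm w}(f_{-L},X)\subseteq\mathcal E_{\rm w}(f,X)$. This gives necessity, as in [5, Theorem 4.3]. Conversely, take $Y:=\{0\}\cup\{\mathbf 1-\mathbf 1_T\mid T\notin\mathcal F\}$, where $T$ ranges over subsets of $[m]$. The origin is always weakly $K$-efficient, and $\mathbf 1-\mathbf 1_T$ is so exactly if $T\not\subseteq K$. Hence $\mathcal R_{\rm w}=\mathcal F$. ∎

For redundancy we use the following criterion.

**Lemma 3.2.** *For a compact problem, $K\subsetneq[m]$ is redundant if and only if*

(a) *$K$ respects $\sigma(f(x)-f(x'))$ for all $x,x'\in\mathcal E$, and*

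(b) *$f_{-K}(\bar x)\ne f_{-K}(x)$ whenever $\bar x\in\mathcal E$, $x\in X$ and $f(\bar x)$ dominates $f(x)$.*

*Condition (b) passes from $K$ to its subsets.*

*Proof.* Let $K$ be redundant. Then (a) follows from (3). In (b), the point $\bar x$ is efficient for $f_{-K}$ and $x$ is not, so their images differ.

Conversely, (1) and (b) show that no $x\notin\mathcal E$ is efficient for $f_{-K}$. If $f(x)$ $K$-dominates $f(x')$ with $x'\in\mathcal E$, then by (1) we may take $x\in\mathcal E$, which contradicts (a). The last assertion is immediate. ∎

The following construction will be used twice. Let $\mathcal F$ be a family, let $P^*,Q^*,U$ be as in Lemma 2.3, and put $s:=\mathbf 1_{Q^*}-\mathbf 1_{P^*}$. Let $B_0:=\{0\}$, and let $B_1,\dots,B_r\subseteq[-1,1]^m$ be compact sets whose points vanish outside $U$. We call these sets *blocks* and define

$$N:=\bigcup_{j=0}^r(3js+B_j),\qquad Y:=N\cup\{\mathbf 1_T\mid T\subseteq[m],\ T\notin\mathcal F^\downarrow\}.\tag{4}$$

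If $d$ is a difference of points from two different shifted blocks, then

$$\sigma(d)\in\{(P^*,Q^*),(Q^*,P^*)\}\quad\text{and}\quad1\le|d_i|\le3r+2\ \text{ for }i\in U.\tag{5}$$

For $K\in\mathcal F$, each point $\mathbf 1_T$ in (4) is $K$-dominated by $0$.

**Theorem 3.3.** *A family $\mathcal F$ equals $\mathcal R$ for some compact problem if and only if it is a Radon family. In this case the feasible set can be chosen finite.*

*Proof.* The pairs in Lemma 3.2 (a) are Radon pairs of $\mathcal R$. A set $L\in\mathcal R^\downarrow$ that respects all Radon pairs therefore satisfies (a) and (b), and is redundant.

Conversely, let $\mathcal F$ be a Radon family. Use (4) with one block $\{0,\mathbf 1_Q-\mathbf 1_P\}$ for each Radon pair $(P,Q)$. By (5), the sign pair of any difference of points of $N$ is a Radon pair. By (3), the $K$-efficient set of $Y$ is then $N$ for every $K\in\mathcal F$. Hence $\mathcal F\subseteq\mathcal R$.

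If $L\in\mathcal R$, then $L$ respects all Radon pairs of $\mathcal F$ by (a). Moreover $L\in\mathcal F^\downarrow$, since otherwise $0$ and $\mathbf 1_L$ violate (b). Thus $L\in\mathcal F$. ∎

Although redundancy does not pass to subsets, the order independence proved in [5] for weak redundancy has a counterpart here.

**Corollary 3.4.** *For a compact problem the following holds.*

(i) *If $K,K'\in\mathcal R$, then $K\cap K'\in\mathcal R$.*

(ii) *Let $K\in\mathcal R$, $k\notin K$ and $K\cup\{k\}\in\mathcal R$. Then, for all $L\subseteq K$, we have $L\in\mathcal R$ if and only if $L\cup\{k\}\in\mathcal R$.*

(iii) *If $\{k_1,\dots,k_j\}\in\mathcal R$ for all $j\in[r]$, then every subset of $\{k_1,\dots,k_r\}$ is redundant.*

*Proof.* If two sets respect a pair, so does their intersection. This gives (i).

For (ii), let $(P,Q)$ be a Radon pair. If neither side lies in $K\cup\{k\}$, then both $L$ and $L\cup\{k\}$ respect it. Otherwise both sides lie in $K\cup\{k\}$. As they are disjoint, one of them lies in $K$, and hence both do. Then $k\notin P\cup Q$, so $L$ respects the pair exactly if $L\cup\{k\}$ does. Now apply Theorem 3.3.

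Statement (iii) follows from (ii) by induction. ∎

For instance, $\{\emptyset,\{1\},\{1,2\}\}$ is closed under intersection, but is not the family $\mathcal R$ of any compact problem.

Single removals can stop at a set that is not maximal [5, Example 4.5]. Lemma 3.2 shows how to repair this.

**Corollary 3.5.** *If $X$ is finite and $f$ is given by its values, then an inclusion-maximal redundant set can be computed with $O(m^3|X|^2)$ operations.*

*Proof.* List the at most $|X|^2$ pairs in (a). Given $L$, add the other side of a listed pair whenever one side is contained in the current set. With $O(m^2|X|^2)$ operations this yields the smallest superset $c(L)$ satisfying (a). By Lemma 3.2, $L\in\mathcal R^\downarrow$ if and only if $c(L)\in\mathcal R$.

Start with $K=\emptyset$. For $k=1,\dots,m$, replace $K$ by $c(K\cup\{k\})$ if this set is redundant. An index rejected at some step belongs to no redundant superset of the final set. ∎

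**Remark 3.6.** Without compactness, every family $\mathcal F$ occurs as $\mathcal R$. For $\emptyset\ne A\subseteq[m]$ let $I_A$ be the open interval $(|A|,|A|+1)$ if $[m]\setminus A\in\mathcal F$, and let $I_A:=\{|A|\}$ otherwise. Let $Y$ be the union of the sets
$$Y_A:=\{y\mid y_i\in I_A\text{ for }i\in A,\ y_i>m+1\text{ for }i\notin A\}.$$
Put $K=[m]\setminus A$. If $K\notin\mathcal F$, the points of $Y_A$ are $K$-efficient. If $K\in\mathcal F$, no point is. Indeed, a point of $Y_{A'}$ is $K$-dominated within $Y_{A'}$ unless $A\subsetneq A'$, and in that case it is $K$-dominated by the points of $Y_A$.

## 4 Families of properly redundant sets

We need the known density of properly efficient points, cf. [8]. We include a short proof based on the augmented Tchebycheff scalarization [15].

**Lemma 4.1.** *For a compact problem, $f(\mathcal E_{\rm p})$ is dense in $f(\mathcal E)$.*

*Proof.* Let $\bar x\in\mathcal E$. For $\varepsilon>0$ let $x^\varepsilon$ minimize
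$$\varphi_\varepsilon(x):=\max_i\,(f_i(x)-f_i(\bar x))+\varepsilon\sum_i(f_i(x)-f_i(\bar x))$$
over $X$. For $x\in X$ and $d:=f(x)-f(x^\varepsilon)$ we obtain
$$0\le\varphi_\varepsilon(x)-\varphi_\varepsilon(x^\varepsilon)\le\beta_\emptyset(d)+\varepsilon\,(m\beta_\emptyset(d)-\alpha_\emptyset(d)).$$
Hence $x^\varepsilon\in\mathcal E_{\rm p}$. Since $\varphi_\varepsilon(x^\varepsilon)\le0$, every accumulation point $x^*$ as $\varepsilon\to0$ satisfies $f(x^*)\le f(\bar x)$, and so $f(x^*)=f(\bar x)$. ∎

The failure of two-colorability has a strong geometric consequence.

**Lemma 4.2.** *For a compact problem, suppose that $\mathcal F\in\{\mathcal R,\mathcal R_{\rm p}\}$ is not two-colorable. Then there are $K_0\in\mathcal F$ and a vector $c$ with*
$$\mathcal E=\{x\in X\mid f_{-K_0}(x)=c\}.$$
*If $\mathcal F=\mathcal R_{\rm p}$, then also $\mathcal E_{\rm p}=\mathcal E$ and $\mathcal R_{\rm p}\subseteq\mathcal R$.*

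*Proof.* Let $S$ be $\mathcal E$ or $\mathcal E_{\rm p}$, respectively. By (3), $\sigma(f(x)-f(x'))$ is a Radon pair of $\mathcal F$ for all $x,x'\in S$. By Lemma 2.3 there is $K_0\in\mathcal F$ with $U\subseteq K_0$. Hence $f_{-K_0}$ has a constant value $c$ on $S$, and by Lemma 4.1 also on $\mathcal E$.

By (1), $f_{-K_0}\ge c$ on $X$. So the level set $\{x\in X\mid f_{-K_0}(x)=c\}$ is both the efficient and the properly efficient set for $f_{-K_0}$. It contains $\mathcal E$, and it equals $S\subseteq\mathcal E$ because $K_0\in\mathcal F$. Thus all three sets coincide.

Finally, if $\mathcal E=\mathcal E_{\rm p}=\mathcal E_{\rm p}(f_{-K},X)$, then $K$ satisfies (a) and (b) by the first paragraph of the proof of Lemma 3.2. ∎

Next we construct blocks that detect proper efficiency. Let $(P,Q)$ be a pair of nonempty sets. A *curve* for this pair is a map $\gamma\colon(0,1)\to\mathbb R^m$ with
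$$\gamma_i(t)=-\eta t^{e_i}\ (i\in P),\qquad\gamma_i(t)=\eta t^{e_i}\ (i\in Q),\qquad\gamma_i(t)=0\ \text{otherwise},$$
where $\eta\in\{-1,1\}$ and $e_i\in\{1,2,3\}$.

Let $K$ respect $(P,Q)$. We call $\gamma$ *$K$-bounded* if $P\cup Q\subseteq K$ or if the smallest exponent outside $K$ occurs at some positive component. In this case $\alpha_K(\gamma(t))\le\beta_K(\gamma(t))$ for all $t$. Otherwise $\alpha_K(\gamma(t))/\beta_K(\gamma(t))\to\infty$ as $t\to0$.

**Lemma 4.3.** *Let $(\gamma^\nu)_{\nu\ge1}$ be a periodic sequence of curves for $(P,Q)$. Put $t_1:=1/2$, $t_{\nu+1}:=t_\nu^3/2$ and $B:=\{0\}\cup\{\gamma^\nu(t_\nu)\mid\nu\ge1\}$. Let $K\subsetneq[m]$ respect $(P,Q)$. Then all points of the compact set $B$ are $K$-efficient, and all nonzero points are properly $K$-efficient. The origin is properly $K$-efficient if and only if all $\gamma^\nu$ are $K$-bounded.*

*Proof.* On $P\cup Q$, the entries of $z^\nu:=\gamma^\nu(t_\nu)$ have modulus at least $t_\nu^3$, while those of later points have modulus at most $t_\nu^3/2$. Hence for every $z\in B\setminus\{z^\nu\}$ the sign pair of $z-z^\nu$ is $(P,Q)$ or $(Q,P)$, and its nonzero entries have modulus in $[t_\nu^3/2,1]$. By (3) and (2), this gives the first two assertions. The last one follows because each curve is used for arbitrarily small $t$. ∎

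**Lemma 4.4.** *Let $[m]=P\cup Q$ be a partition into nonempty sets, and let $\mathcal H$ consist of the subsets of $[m]$ containing neither $P$ nor $Q$. For each $L\in\mathcal H$ there is a compact set $B_L\subseteq[-1,1]^m$ containing $0$ with the following properties for all $K\in\mathcal H$. All points are $K$-efficient, all nonzero points are properly $K$-efficient, and $0$ is properly $K$-efficient if and only if $K=L$.*

*Proof.* If $\mathcal H=\{L\}$, take $B_L=\{0\}$. Otherwise, by Lemma 4.3, it suffices to find for each $K\in\mathcal H\setminus\{L\}$ a curve that is $L$-bounded but not $K$-bounded.

Suppose there is $i\in L\setminus K$. Choose $\eta$ so that $\gamma_i<0$. Use the exponent $1$ at $i$ and $2$ elsewhere.

Otherwise there is $j\in K\setminus L$. Choose $\eta$ so that $\gamma_j>0$. Use the exponent $1$ at $j$, $2$ at all negative components, and $3$ at the other positive components.

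Both signs occur outside $K$ and outside $L$, so these curves have the required properties. ∎

**Theorem 4.5.** *A family $\mathcal F$ equals $\mathcal R_{\rm p}$ for some compact problem if and only if it is two-colorable or semi-Radon.*

*Proof.* *Necessity.* Suppose that $\mathcal F=\mathcal R_{\rm p}$ is not two-colorable, and let $L\in\mathcal F^\downarrow\setminus\mathcal F$. By Lemma 4.2 we have $\mathcal E_{\rm p}=\mathcal E$ and $L\in\mathcal R^\downarrow$. Thus $L$ satisfies (b), which with (1) gives $\mathcal E_{\rm p}(f_{-L},X)\subseteq\mathcal E$.

Since $L\notin\mathcal F$, some $\bar x\in\mathcal E$ is not properly efficient for $f_{-L}$. So there are $x^\nu\in\mathcal E$ such that $d^\nu:=f(x^\nu)-f(\bar x)$ satisfies $\alpha_L(d^\nu)>\nu\beta_L(d^\nu)$. Along a subsequence, $(P,Q):=\sigma(d^\nu)$ is constant and $\alpha_L(d^\nu)=-d^\nu_i$ for a fixed $i\in P\setminus L$. As $x^\nu,\bar x\in\mathcal E_{\rm p}$, this is a Radon pair of $\mathcal F$.

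Assume that some $K\in\mathcal F$ contains $Q\cap L$ but not $i$. Then $Q\setminus K\subseteq Q\setminus L$, and therefore
$$\alpha_K(d^\nu)\ge-d_i^\nu>\nu\beta_L(d^\nu)\ge\nu\beta_K(d^\nu).$$
This contradicts $\bar x\in\mathcal E_{\rm p}=\mathcal E_{\rm p}(f_{-K},X)$. Hence $\mathcal F$ is semi-Radon.

*Sufficiency.* We use (4) with one block for each $L\in\mathcal F^\downarrow\setminus\mathcal F$. If $K$ respects $(P^*,Q^*)$, then by (5) differences between blocks satisfy (2) with $M=3r+2$. The points $\mathbf 1_T\ge0$ need not be tested in (2). So for such $K$, a point of $N$ is properly $K$-efficient in $Y$ exactly if it is so within its block.

In particular, $0$ is properly efficient, while the points $\mathbf 1_T$ are not. For $T\subsetneq[m]$ with $T\notin\mathcal F^\downarrow$, the points $0$ and $\mathbf 1_T$ agree outside $T$, so $T\notin\mathcal R_{\rm p}$. It remains to treat the sets in $\mathcal F^\downarrow$.

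Let $\mathcal F$ be two-colorable. Take the coloring as $(P^*,Q^*)$, so that $\mathcal F^\downarrow\subseteq\mathcal H$, and use the blocks $B_L$ of Lemma 4.4. For every $K\in\mathcal F$, the properly $K$-efficient set is $N\setminus\{3js\mid j\in[r]\}$. For $L\in\mathcal F^\downarrow\setminus\mathcal F$, the point $3js$ in the block of $L$ is properly $L$-efficient. Thus $\mathcal R_{\rm p}=\mathcal F$.

Let $\mathcal F$ be semi-Radon. For $L\in\mathcal F^\downarrow\setminus\mathcal F$ choose $(P,Q)$ and $i$ as in Definition 2.2 (ii). Here $Q\neq\emptyset$, because $\emptyset$ respects the pair. Use the block of Lemma 4.3 for the single curve $\gamma$ with $\eta=1$, exponent $1$ on $\{i\}\cup(Q\cap L)$, and exponent $2$ elsewhere.

This curve is $K$-bounded for every $K\in\mathcal F$. If $Q\cap L\not\subseteq K$, a positive component outside $K$ has exponent $1$. Otherwise $i\in K$, all exponents outside $K$ equal $2$, and $K$ respects $(P,Q)$. Hence the properly $K$-efficient set is $N$ for every $K\in\mathcal F$.

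On the other hand, $\alpha_L(\gamma(t))=t$ and $\beta_L(\gamma(t))\le t^2$. So the point $3js$ in the block of $L$ is not properly $L$-efficient. Again $\mathcal R_{\rm p}=\mathcal F$. ∎

**Example 4.6.** For $m=4$, the families $\{\emptyset,\{1,2\},\{1,3\}\}$ and $\{\emptyset,\{1\},\{1,2\}\}$ have the two-coloring $(\{1,4\},\{2,3\})$. Hence Corollary 3.4 (i) and (iii) fail for proper redundancy.

For $m=5$, the family $\{\emptyset,\{1\},\{1,2\},[4]\}$ is neither two-colorable nor a Radon family, but it is semi-Radon. For $L=\{2\}$, use the pair $(\{1,3\},\{2,4\})$ and $i=1$. Every other $L$ to be excluded contains some $k\in\{3,4\}$, and one can use $([4]\setminus\{k\},\{k\})$.

## 5 Relations between the three families

By Lemma 4.2, the three families of one problem can be coupled. We show that all coupling disappears if two objectives are never removable. This extends the pairwise non-implications in [5, Section 3] to all index sets at once.

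Let $m\ge3$ and $q:=m-2$. We say that $K$ *preserves* $g\in\mathbb R^m$ if $K$ is redundant for the set $\{0,g\}$, or equivalently for the segment $[0,g]$.

For a Radon family $\mathcal F$ of subsets of $[q]$, let $G(\mathcal F)$ consist of

- the vectors $\mathbf 1_Q-\mathbf 1_P$ for Radon pairs with $\emptyset\ne P\cup Q\subseteq[q]$, and
- the vectors $\mathbf 1_T$ with $T\subseteq[q]$ and $T\notin\mathcal F^\downarrow$.

A set $K$ preserves a vector of the first kind exactly if it respects $(P,Q)$, and one of the second kind exactly if $T\not\subseteq K$. A Radon pair not contained in $[q]$ has neither side in $\mathcal F^\downarrow$, so all sets in $\mathcal F^\downarrow$ respect it. Consequently,

$$\mathcal F=\{K\subseteq[q]\mid K\text{ preserves all }g\in G(\mathcal F)\}.\tag{6}$$

**Theorem 5.1.** *Let $m\ge3$, and let $\mathcal F_{\rm w},\mathcal F,\mathcal F_{\rm p}$ be families whose members are subsets of $[m-2]$. A compact problem with $m$ objectives and*
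$$(\mathcal R_{\rm w},\mathcal R,\mathcal R_{\rm p})=(\mathcal F_{\rm w},\mathcal F,\mathcal F_{\rm p})$$
*exists if and only if $\mathcal F_{\rm w}=\mathcal F_{\rm w}^\downarrow$ and $\mathcal F$ is a Radon family.*

*Proof.* Necessity follows from Lemma 3.1 and Theorem 3.3.

For sufficiency, let $Y$ be the union of the finitely many compact blocks in $[-1,1]^m$ listed below, with the $j$-th block shifted by $(0,\dots,0,-3j,3j)$. Points of different blocks differ in the last two components by at least $1$ and in opposite directions. For $K\subseteq[q]$, all three solution sets are therefore determined within the blocks.

1. Take the block $\{0,\ \mathbf 1-2\cdot\mathbf 1_{\{m-1\}},\ \mathbf 1-2\cdot\mathbf 1_{\{m\}}\}$. Its points are properly $K$-efficient for all $K\subseteq[q]$. If $k\in K\cap\{m-1,m\}$, then $\mathbf 1-2\cdot\mathbf 1_{\{k\}}$ is not weakly $K$-efficient. So such a $K$ lies in none of the three families. From now on let $K\subseteq[q]$.

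2. For each $T\subseteq[q]$ with $T\notin\mathcal F_{\rm w}$, take $\{0,\mathbf 1-\mathbf 1_T\}$. Its $K$-efficient and properly $K$-efficient sets are $\{0\}$. The second point is weakly $K$-efficient exactly if $T\not\subseteq K$. The only effect of this block is to exclude the supersets of $T$ from $\mathcal R_{\rm w}$.

3. For each $L\subseteq[q]$ with $L\notin\mathcal F_{\rm p}$, take $B_L$ from Lemma 4.4 for the partition $([m-1],\{m\})$. Its only effect is to exclude $L$ from $\mathcal R_{\rm p}$.

4. For each $g\in G(\mathcal F)$, take
$$\{0,g\}\cup\{u^\nu\mid\nu\text{ even}\}\cup\{g+u^\nu\mid\nu\text{ odd}\},\qquad u^\nu:=(0,\dots,0,-1/\nu,1/\nu^2),\quad\nu\ge1.$$
For fixed $\nu$, the point with index $\nu$ differs from all others in the last two components in opposite directions, by amounts bounded away from zero. It is thus properly $K$-efficient. The points $0$ and $g$ are weakly $K$-efficient, and the two sequences show that they are not properly $K$-efficient. Each of them can be $K$-dominated only by the other. So the only effect of this block is to exclude from $\mathcal R$ the sets that do not preserve $g$.

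Together with (6), this proves the assertion. ∎

## 6 Linear problems

For linear problems efficiency and proper efficiency coincide, so $\mathcal R=\mathcal R_{\rm p}$. We will use Stiemke's lemma: a linear subspace of $\mathbb R^k$ contains no nonzero nonnegative vector if and only if its orthogonal complement contains a strictly positive vector.

### 6.1 Realizable families

Call $\mathcal F$ *polytopal* if there are points $p_1,\dots,p_m$, not necessarily distinct, and a collection $\mathcal G$ of proper faces of their convex hull such that
$$\mathcal F=\{\{i\mid p_i\in G\}\mid G\in\mathcal G\}.$$
Here $\mathcal G$ must contain the empty face and be closed under taking faces. The following proof is an instance of Gale duality [17, Lecture 6].

**Theorem 6.1.** *Every polytopal family equals $\mathcal R$ for some linear problem. Conversely, if the family $\mathcal R$ of a linear problem is not two-colorable, then it is polytopal.*

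*Proof.* For a subspace $V\subseteq\mathbb R^m$ and $K\subsetneq[m]$, Stiemke's lemma applied to $\{d_{-K}\mid d\in V\}$ gives

$$K\text{ respects }\sigma(d)\text{ for all }d\in V\iff K=\{i\mid\lambda_i=0\}\text{ for some }\lambda\in V^\perp,\ \lambda\ge0.\tag{7}$$

Let $\mathcal F$ be polytopal. Define $V$ by $V^\perp:=\{(h(p_i))_{i\in[m]}\mid h\text{ affine}\}$. The sets in (7) are then the index sets of the proper faces. Put
$$B:=V\cap[-1,1]^m,\qquad Y:=B+\sum_{T\notin\mathcal F^\downarrow}[0,\mathbf 1_T].$$
For $K\in\mathcal F$, choose $\lambda$ as in (7). The points of $B$ minimize $\lambda^\top y$ over $Y$, so they are $K$-efficient. Every other point of $Y$ is $K$-dominated by its summand from $B$. Thus $\mathcal E=B$ and $\mathcal F\subseteq\mathcal R$.

If $L\in\mathcal R$, then $L$ is the index set of a face by (a) and (7), and $L\in\mathcal F^\downarrow$ by (b). Since $\mathcal G$ is closed under taking faces, $L\in\mathcal F$.

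For the converse, Lemma 4.2 shows that $\mathcal E$ is convex. The nonnegative multiples of the elements of $f(\mathcal E)-f(\mathcal E)$ therefore form a subspace $V$, and (a) is equivalent to the conditions in (7).

Taking $K=\emptyset$ gives a strictly positive $\lambda^0\in V^\perp$. Extend it to a basis $\lambda^0,\dots,\lambda^k$ of $V^\perp$ and put $p_i:=(\lambda^1_i,\dots,\lambda^k_i)/\lambda^0_i$. Then $V^\perp=\{(\lambda_i^0h(p_i))_i\mid h\text{ affine}\}$. So the sets $K\subsetneq[m]$ satisfying (a) are the index sets of the proper faces of $\operatorname{conv}\{p_1,\dots,p_m\}$. Since (b) passes to subsets, $\mathcal R$ is polytopal. ∎

This explains [5, Example 4.5], where $\mathcal R=\{\emptyset,\{1\},\{3\},\{4\},\{1,3\},\{1,2,4\}\}$. Take a triangle with vertices $p_1,p_3,p_4$, let $p_2$ be the midpoint of $[p_1,p_4]$, and keep all proper faces except $[p_3,p_4]$.

**Corollary 6.2.** *Let $\mathcal F$ be a family whose only maximal member is $[m-1]$ and which contains $\{k\}$ for all $k\in[m-1]$. Then $\mathcal F=\mathcal R$ for some linear problem if and only if $\mathcal F$ consists of the vertex sets of the faces of a polytope with vertices labeled by $[m-1]$.*

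*Proof.* In any partition of $[m]$, the part avoiding $m$ lies in $[m-1]$. So $\mathcal F$ is not two-colorable, and by Theorem 6.1 it is realizable exactly if it is polytopal. In that case the face with index set $[m-1]$ is the required polytope. Conversely, given the polytope, take a pyramid over it with apex $p_m$. ∎

The realizability problem for face lattices of 4-polytopes is polynomial-time equivalent to the existential theory of the reals [14]. Deciding whether an explicitly listed family comes from a linear problem is therefore at least as hard, and in particular NP-hard.

This obstruction disappears if two objectives are never removable. Again let $q:=m-2\ge1$.

**Lemma 6.3.** *Let $r\ge2$ and $g^1,\dots,g^r\in[-\frac12,\frac12]^q\times\{0\}^2$. Put*
$$v^j:=\big((j-r)^2,\dots,(j-r)^2,\,-j,\,j^2\big)\in\mathbb R^m,\qquad j=0,\dots,2r.$$
*Let $Y$ be the convex hull of these points and the points $v^{2\ell-1}+g^\ell$, $\ell\in[r]$. Then the redundant sets for $Y$ are exactly the sets $K\subseteq[q]$ that preserve all $g^\ell$.*

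*Proof.* Assign the level $j$ to $v^j$ and the level $2\ell-1$ to $v^{2\ell-1}+g^\ell$. Let $K\subseteq[q]$.

Suppose that a convex combination gives positive weight to generators of levels $j$ and $k\ge j+2$. Move a small weight $\varepsilon>0$ from these to $v^{j+1}$ and $v^{k-1}$, respectively. Component $m-1$ is unchanged. Component $m$ decreases by $2(k-j-1)\varepsilon\ge2\varepsilon$. All other components decrease by at least $2\varepsilon-\varepsilon$. So a $K$-efficient point uses at most two consecutive levels.

The points with this property form the segments
$$S_\tau:=v(\tau)+(1-|\tau-2\ell+1|)\,[0,g^\ell],\qquad\tau\in[2\ell-2,2\ell],\ \ell\in[r],$$
where $v(\tau)$ interpolates the $v^j$ piecewise linearly. On $S_\tau$ the last two components are constant. The first of them decreases strictly in $\tau$ and the second increases strictly. Hence no $K$-domination occurs between different segments.

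By (1) for the reduced problem, the $K$-efficient set of $Y$ is the union of the $K$-efficient sets of the segments. Thus $K$ is redundant exactly if it preserves all $g^\ell$.

In particular, $v^j$ is efficient for even $j$. Since $r\ge2$,
$$\sigma(v^2-v^0)=([m-1],\{m\}),\qquad\sigma(v^{2r}-v^{2r-2})=(\{m-1\},[q]\cup\{m\}).$$
By (a), no redundant set contains $m-1$ or $m$. ∎

**Theorem 6.4.** *Let $m\ge3$. A family whose members are subsets of $[m-2]$ equals $\mathcal R$ for some linear problem with $m$ objectives if and only if it is a Radon family.*

*Proof.* Necessity is Theorem 3.3. For sufficiency apply Lemma 6.3 to the vectors $g/2$, $g\in G(\mathcal F)$, adding zero vectors if needed to get $r\ge2$, and use (6). ∎

### 6.2 The number of objectives removed in one step

We finally determine how large the jumps observed in [5, Example 4.5] can be for a given number of variables.

**Theorem 6.5.** (i) *Consider a linear problem with $n\le4$ variables in which no $f_i$ is the zero function. Any two redundant sets $L\subseteq K$ are connected by an increasing chain of redundant sets that adds at most $n$ indices per step. The bound $n$ is sharp.*

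(ii) *Let $m\ge5$, and define $f\colon\mathbb R^5\to\mathbb R^m$ by*
$$f_i(x):=x_1+ix_2+i^2x_3\quad(i\in[m-2]),\qquad f_{m-1}(x):=x_4,\qquad f_m(x):=x_5.$$
*There is a polytope $X\subseteq\mathbb R^5$ for which $[m-2]$ is the only nonempty redundant set.*

*Proof.* (i) By passing to $f_{-L}$ and iterating, it suffices to show that an inclusion-minimal nonempty redundant set $K$ has at most $n$ elements.

Let $Z:=\ker f_{-K}$ and $D:=(\mathcal E-\mathcal E)\cap Z$. Call $J\subseteq K$ *balanced* if there is no $z\in D$ for which $(f_i(z))_{i\in J}$ is nonnegative and nonzero.

If $x,x'\in\mathcal E$ and $x-x'\notin Z$, then $f_{-K}(x-x')$ has entries of both signs, since $K$ is redundant. By Lemma 3.2, $K\setminus J$ is therefore redundant exactly if $J$ is balanced. Hence $K$ is balanced, and no nonempty proper subset of $K$ is. It remains to find a nonempty balanced set with at most $n$ elements.

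We first choose a subspace $W\supseteq D$. By assumption, $f_{-K}$ has rank at least one.

- If the rank is one, then $\mathcal E=\mathcal E(f_{-K},X)$ is $X$ or a face of $X$. So $D$ is convex and symmetric, and its nonnegative multiples form a subspace $W\subseteq Z$ with $\dim W\le n-1$. As $K$ is balanced, Stiemke's lemma gives $0\in\operatorname{conv}\{f_i|_W\mid i\in K\}$.
- If the rank is at least two, put $W:=Z$. Then $\dim W\le n-2\le2$.

Suppose that $0\in\operatorname{conv}\{f_i|_W\mid i\in K\}$. By Carathéodory's theorem there is a nonempty $J\subseteq K$ with $|J|\le\dim W+1\le n$ such that a combination of the $f_i|_W$, $i\in J$, with positive coefficients vanishes. This set $J$ is balanced.

Otherwise we are in the second case, and the $f_i|_W$, $i\in K$, generate a pointed cone of dimension one or two. This cone is already generated by a nonempty set $J\subseteq K$ of at most $2\le n$ indices. If $z\in D$ and $f_i(z)\ge0$ for $i\in J$, then $f_i(z)\ge0$ for all $i\in K$. All these values vanish because $K$ is balanced. So $J$ is balanced.

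For sharpness, let $n\ge2$, $X:=[0,1]^n$ and
$$f(x):=(x_1,\dots,x_{n-1},\,-x_1-\dots-x_{n-1},\,x_n).$$
Then $\mathcal E=[0,1]^{n-1}\times\{0\}$, and $[n]$ is redundant. Compare the origin with the unit vectors. By (a), a redundant set contains $i\in[n-1]$ exactly if it contains $n$. By (b), it does not contain $n+1$. Hence $\mathcal R=\{\emptyset,[n]\}$. For $n=1$, take $f(x)=(x,x)$ on $[0,1]$.

(ii) Apply Lemma 6.3 with $r:=q$ and
$$g^\ell_i:=\frac{(i-\ell)^2-\frac12}{2q^2}\qquad(i,\ell\in[q]).$$
Then $\sigma(g^\ell)=(\{\ell\},[q]\setminus\{\ell\})$. The only subsets of $[q]$ that respect all these pairs are $\emptyset$ and $[q]$.

The first $q$ components of each generator of $Y$ are the values of a polynomial in $i$ of degree at most two. Hence $Y\subseteq f(\mathbb R^5)$. Since $q\ge3$, the map $f$ is injective, and $X:=f^{-1}(Y)$ is the required polytope. ∎

## 7 Conclusion and outlook

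For compact problems, we have characterized the families of removable objectives for all three solution concepts. Weakly redundant sets are closed under taking subsets, redundant sets form Radon families, and properly redundant sets obey a restriction only when their family is not two-colorable. For linear problems over polytopes, steps of bounded size suffice to reach every redundant set with up to four variables and nonzero objectives, but not with five.

Three questions remain open. We have not characterized the two-colorable families of linear problems in which fewer than two objectives lie outside all redundant sets. We do not know the possible triples $(\mathcal R_{\rm w},\mathcal R,\mathcal R_{\rm p})$ without the assumption of Theorem 5.1. Finally, the realizations in Theorem 4.5 are nonconvex, and it would be of interest to know which families of properly redundant sets occur for convex problems.
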